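# A Convexity Barrier for Simulation-Free Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score matching is convex in the network outputs, needs no samples from the model, and has an excess loss that controls the error with polynomial constants. Recent work seeks an objective with these properties for entropic optimal transport (EOT), most recently by learning an auxiliary log-normalizer. We prove that no such objective exists. For bounded data in dimension $D$ and regularization $\varepsilon$, every convex simulation-free objective of subexponential size has near-minimizers whose normalized excess loss is $\exp(-\Omega(\min\{D,1/\varepsilon\}))$ and whose transport map, potential or drift is wrong by a constant. The result holds for the population loss. It allows any number of auxiliary networks, arbitrary computation on the minibatch, and convex–concave adversarial training. The dependence on $\varepsilon$ is optimal up to the constant in the exponent. Convexity is responsible for the barrier: using probabilistically checkable proofs, we construct a nonconvex simulation-free objective whose constants are polynomial in $D$ and $1/\varepsilon$.

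## 1. Introduction

Entropic optimal transport with quadratic cost is a standard model for unpaired domain translation. Its solvers are harder to train than diffusion models, because the weak dual objective contains a log-partition function. This term is usually handled by sampling from the current model (Mokrov et al., 2024) or by restricting the model to Gaussian mixtures (Korotin et al., 2024).

VarEOT (Dyachenko et al., 2026) offers a third route. One auxiliary network turns the weak dual into a simulation-free convex loss whose excess equals $\varepsilon$ times a KL divergence from the optimal plan. However, the loss contains exponentials, and the constants in its guarantees are exponential in $1/\varepsilon$. Could further auxiliary networks, such as value functions at intermediate times or scores of the marginals, remove these constants too? We show that they cannot, as long as the loss remains convex. Our **main contributions** are:

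1. **A barrier for all convex simulation-free objectives** (§3.1). Unless such an objective is exponentially large or is minimized to exponential precision, a small loss does not imply a correct map, potential or drift.
2. **Blind near-minimizers** (§3.2). On a planted matching, any such objective can be nearly minimized by networks whose values at a source point reveal almost nothing more about its partner.
3. **Sharpness** (§3.3). A convex objective attains the cost $De^{O(1/\varepsilon)}$, and a nonconvex one attains the cost $\mathrm{poly}(D,1/\varepsilon)$.

## 2. Background

We recall EOT in §2.1, define simulation-free objectives in §2.2, and place existing solvers in this framework in §2.3.

### 2.1. Entropic Optimal Transport with the quadratic cost

We call $p_0,p_1$ *admissible* if they are absolutely continuous probability measures on the ball $\mathbb B=\{x\in\mathbb R^D:|x|\le2\}$. The EOT plan is

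$$
\pi^*=\operatorname*{arg\,min}_{\pi\in\Pi(p_0,p_1)}\Big\{\mathbb E_\pi\tfrac12|X-Y|^2+\varepsilon\,\mathrm{KL}(\pi\,\|\,p_0\otimes p_1)\Big\}.\tag{1}
$$

Replacing the cost by $-\langle X,Y\rangle$ gives the same plan. Data with coordinates of order one have norm of order $\sqrt D$. After rescaling them to $\mathbb B$, a constant regularization becomes $\varepsilon\asymp1/D$.

Solvers represent the solution in three ways (see Léonard, 2014; Nutz, 2021).

**Map.** The entropic map is $T^*(x)=\mathbb E_{\pi^*}[Y\mid X=x]$. For $\varepsilon=0$ it is the Brenier map.

**Potential.** A function $f$ defines the plan

$$
\pi^f(dx,dy)=p_0(dx)\,\frac1{Z(f,x)}\exp\Big(\frac{f(y)-\frac12|x-y|^2}{\varepsilon}\Big)\,dy,\tag{2}
$$

where $Z(f,x)$ normalizes the conditional law. Some solvers use $p_1(dy)$ in place of $dy$. Our results hold for both conventions.

**Drift.** The Schrödinger bridge $(Z_t)$ joins $(X,Y)\sim\pi^*$ by a Brownian bridge with variance parameter $\varepsilon$. It is a Markov diffusion whose drift satisfies $Z_t+(1-t)v^*(t,Z_t)=\mathbb E[Y\mid Z_s,\ s\le t]$.

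### 2.2. Computational setup

We collect all trainable networks in one measurable function $\theta:\mathcal U\to[-1,1]$. An *address* $u\in\mathcal U$ specifies a network, an input and an output coordinate. The measurable space $\mathcal U$ is arbitrary, so there is no limit on the number of networks or on their inputs. Other bounded output ranges are obtained by rescaling.

**Definition 2.1 (Simulation-free objective).** Draw $m$ i.i.d. points $\mathbf X$ from $p_0$, $m$ i.i.d. points $\mathbf Y$ from $p_1$, and a seed $\omega$, all independently. A simulation-free objective with $q$ evaluations has the form

$$
\mathcal L(\theta)=\mathbb E\,\ell\big(\theta(U_1),\dots,\theta(U_q);\mathbf X,\mathbf Y,\omega\big),\qquad U_j=U_j(\mathbf X,\mathbf Y,\omega).\tag{3}
$$

The measurable maps $\ell,U_j$ and the law of $\omega$ may depend on $D$ and $\varepsilon$, but not on $p_0,p_1$ or $\theta$. Let $L(\mathbf X,\mathbf Y,\omega)$ be the Euclidean Lipschitz constant of $\ell$ on $[-1,1]^q$. The objective is *normalized* if $\mathbb EL^2\le1$ for all admissible $p_0,p_1$.

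Simulation-free thus means that the evaluation points do not depend on the current model. Any computation on the minibatch is allowed, including exact OT. Derivatives of networks can enter as finite differences. Normalization measures the loss in units of the size of its stochastic gradient. Without it, any constant could be improved by rescaling $\ell$.

We also allow adversarial networks. Split $\mathcal U=\mathcal U_-\sqcup\mathcal U_+$, and write $\theta=(\theta_-,\theta_+)$ for the minimizing and maximizing parts. We call the objective **convex** if $\ell$ is convex in the values of $\theta_-$ and concave in the values of $\theta_+$. This condition concerns outputs, not network weights. The optimality gap is

$$
\mathrm{gap}(\theta)=\sup_{\theta'}\big[\mathcal L(\theta_-,\theta'_+)-\mathcal L(\theta'_-,\theta_+)\big].
$$

If $\mathcal U_+=\emptyset$, this is the excess loss $\mathcal L(\theta)-\inf\mathcal L$.

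**Definition 2.2 (Readout).** A readout with $r$ evaluations chooses $r$ addresses as a function of a point $x$ and a seed. It returns $\widehat T_\theta(x)\in\mathbb R^D$, an arbitrary measurable function of $x$, the seed, and the values of $\theta$ at these addresses.

Examples are a map network, a one-step generator, and a drift evaluated near time zero. The optimal log-normalizer $\xi^*$ of VarEOT satisfies $T^*(x)=x+\varepsilon\nabla\xi^*(x)$, so finite differences of $\xi$ give another example.

### 2.3. Existing Simulation-Free Objectives

**VarEOT.** With $n$ Gaussian vectors $G_k$, the loss of Dyachenko et al. (2026) is, up to sign and an additive constant,

$$
-f(Y)+\varepsilon\xi(X)+\frac\varepsilon n\sum_{k=1}^n\exp\Big(\frac{f(X+\sqrt\varepsilon G_k)}\varepsilon-\xi(X)\Big).
$$

It is convex, with $m=1$ and $q=n+2$. Its excess over the unrestricted optimum is at least $\varepsilon\,\mathrm{KL}(\pi^*\|\pi^f)$ (their Theorem 3.3). Its Lipschitz constant is exponential in $1/\varepsilon$.

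**Dual and minibatch solvers.** The dual loss (Genevay et al., 2016; Seguy et al., 2018) is also convex and contains a similar exponential. Regression on minibatch couplings (Tong et al., 2024) is convex and avoids the exponential, but is biased for finite $m$.

**Denoising score matching.** This loss (Vincent, 2011) learns a denoiser for one distribution. It is convex, with $m=1$, $q=D$ and Lipschitz constant $O(\sqrt D)$. For every distribution on $\mathbb B$, its excess equals the squared $L^2$ distance to the optimal denoiser.

**Summary.** These transport objectives pay through their gradients or through their batch size, whereas denoising pays through neither. We show next that this difference is unavoidable.

## 3. The Convexity Barrier

We state the barrier in §3.1, explain its mechanism in §3.2, and show its sharpness in §3.3. All proofs are in Appendix A. The constants $c,C,Q_0$ are absolute, and $Q$ is an integer.

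### 3.1. A Small Loss Does Not Certify the Transport

**Theorem 3.1 (Convexity barrier).** *Let $Q_0\le Q\le\exp(c\min\{D,1/\varepsilon\})$. Consider any normalized convex simulation-free objective with $m,q\le Q$. In each case below there are admissible $p_0,p_1$ and a function $\theta$ such that*

$$\mathrm{gap}(\theta)\le1/Q$$

*and the stated failure occurs.*

*(a) **Maps and generators** ($\varepsilon\ge0$). For any given readout with $r\le Q$, and $X\sim p_0$,*

$$
\Pr\big\{|\widehat T_\theta(X)-T^*(X)|\ge\tfrac12\big\}\ge0.9,\qquad \mathrm{TV}\big(\mathrm{Law}(X,\widehat T_\theta(X)),\pi^*\big)\ge0.9.
$$

*(b) **Potentials** ($\varepsilon>0$). If $f$ is a fixed multiple of one of the networks, then*

$$\mathrm{TV}(\pi^*,\pi^f)\ge0.4,\qquad\mathrm{KL}(\pi^*\|\pi^f)\ge1.$$

*(c) **Drifts** ($\varepsilon>0$). If $v$ is a fixed multiple of one of the networks, then its Girsanov error satisfies*

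$$\frac1{2\varepsilon}\int_0^1\mathbb E\,|v(t,Z_t)-v^*(t,Z_t)|^2\,dt\ge\frac1{1200}.$$

*Each marginal is a mixture of $Q^{100}$ translates of a uniform distribution on a ball or a box.*

The theorem applies, for example, to VarEOT with its exponential continued linearly above a subexponential slope. No additional convex simulation-free terms of subexponential size and slope can then restore the KL guarantee.

The function $\theta$ takes finitely many values. If the network inputs are Euclidean, universal approximation followed by a piecewise linear staircase gives ReLU networks that agree with $\theta$ outside a set of arbitrarily small query probability. The bounds in the proof have slack, so the near-minimizer can be taken to be a ReLU network.

### 3.2. Blind Near-Minimizers

Fix $d\le D$, and let $\mu$ be the uniform law on $\mathcal Z=\{\pm d^{-1/2}\}^d\times\{0\}^{D-d}$. A *correlated pair* $(x,y)$ is obtained by drawing $x\sim\mu$ and flipping each sign independently with probability $1/3$. Let $(x_i,y_i)_{i\le N}$ be independent correlated pairs. The *planted instance* is

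$$
p_0=\frac1N\sum_{i=1}^N\mathrm{Law}(x_i+\zeta^0),\qquad p_1=\frac1N\sum_{i=1}^N\mathrm{Law}(y_i+\zeta^1),\tag{4}
$$

where $\zeta^0,\zeta^1$ have fixed absolutely continuous laws on the unit ball. If the noises are small and $\log N\ll d\le1/\varepsilon$, the EOT plan sends most of the $i$-th source component to the $i$-th target component.

A *probe* is a list $U'(x,\omega')\in\mathcal U^r$ of addresses that depends on a center $x\in\mathcal Z$ and an independent seed $\omega'$.

**Theorem 3.2 (Blind near-minimizers).** *Let $Q\ge Q_0$ and $N\ge Q^{100}$. Fix a normalized convex simulation-free objective and a probe, with $m,q,r\le Q$. There is a random function $\theta$, depending on the planted instance and independent of $\omega'$, with the following properties.*

1. *For every realization, $\mathrm{gap}(\theta)\le1/Q$.*
2. *For each $i$ there is a random vector $A_i$ such that $(A_i,\omega')$ is conditionally independent of $y_i$ given $x_i$, and*
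$$\Pr\{\theta(U'(x_i,\omega'))\ne A_i\}\le1/Q.$$

*The same statement holds with source and target exchanged.*

A minibatch almost never contains both members of a pair. This alone does not prove the theorem, since auxiliary networks act as a shared memory: $y_i$ may affect values that are read from $x_i$.

We build $\theta$ by proximal iterations, averaging over small random changes of the instance at every step. By convexity this averaging barely changes the gap. It also ensures that a fixed value is sensitive to only about a $1/N$ fraction of the possible centers, up to powers of $Q$. By hypercontractivity, the value is then sensitive to both members of a correlated pair with probability about $N^{-3/2}$. The iteration is nonexpansive, so these interactions accumulate without being amplified. They stay far below $1/N$, the weight of a single component.

### 3.3. Sharpness and the Role of Convexity

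Say that a normalized objective and a readout **certify the map with budget $Q$** if $m,q,r\le Q$ and, for all admissible $p_0,p_1$ and all $\theta$,

$$\mathrm{gap}(\theta)\le1/Q\quad\Longrightarrow\quad\mathbb E\,|\widehat T_\theta(X)-T^*(X)|\le1/4.$$

In this subsection $0<\varepsilon\le1$.

**Proposition 3.3 (Convex upper bound).** *There is a convex non-adversarial simulation-free objective that certifies the map with budget at most $De^{C/\varepsilon}$.*

One might expect the barrier to come from the difficulty of estimating a partition function, and so to hold for every loss. The next theorem shows that it does not.

**Theorem 3.4 (A nonconvex objective with polynomial constants).** *For every $\delta\in(0,1/2]$ there are a non-adversarial simulation-free objective with $m=1$ and a readout such that, for all admissible $p_0,p_1$ and all $\theta$,*

$$
\mathbb E\,|\widehat T_\theta(X)-T^*(X)|^2\le\frac C\varepsilon\,\mathrm{gap}(\theta)+\delta.\tag{5}
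$$

*The numbers $q,r$, the Lipschitz constant of the loss, and the bit length of the addresses are at most $\big(D\log\frac2{\varepsilon\delta}\big)^C$.*

Here the auxiliary function stores an encoded potential, its log-partition function, and a locally checkable proof that the two are consistent. This is an existence result and is not intended as a practical loss.

**Corollary 3.5.** *Let $Q_{\rm cvx}$ and $Q_{\rm all}$ be the least budgets needed to certify the map with convex and with arbitrary simulation-free objectives. If $\min\{D,1/\varepsilon\}\ge C$, then*

$$
e^{c\min\{D,1/\varepsilon\}}\le Q_{\rm cvx}\le De^{C/\varepsilon},\qquad Q_{\rm all}\le(D/\varepsilon)^C.
$$

**Summary.** In the usual regime $\varepsilon\asymp1/D$, the budgets are as follows.

| Task | Simulation-free loss | Budget |
|---|---|---|
| Denoising | convex | $\mathrm{poly}(D)$ |
| EOT | convex | $e^{\Theta(D)}$ |
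| EOT | arbitrary | $\mathrm{poly}(D)$ |

**Relation to prior work.** The proof of Theorem 3.2 builds on three known ideas. Averaging over resampled data is bagging (Breiman, 1996), and our bound (8) is a variant of its assumption-free stability (Soloff et al., 2023). Tracking perturbations through nonexpansive updates follows Hardt et al. (2016). Correlated pairs and hypercontractivity are standard in lower bounds for near neighbor search (Panigrahy et al., 2010; Andoni et al., 2017). The new step is to control the *joint* effect of two data points on a near-minimizer of an arbitrary convex objective. Theorem 3.4 uses known codes and proof systems as black boxes.

## 4. Related Work

**Limits of particular solvers.** The bias of minibatch couplings is studied by Boïté et al. (2026), among others. Chatterjee and Diaconis (2018) show that importance sampling needs a number of samples exponential in a KL divergence. These results concern a given estimator, whereas Theorem 3.1 quantifies over losses and auxiliary networks.

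**Statistical limits.** Rigollet and Stromme (2022) prove dimension-free rates for the entropic map, with constants exponential in $1/\varepsilon$. Balakrishnan (2026) separates the sample complexities of optimal and suboptimal transport maps. McAllester and Stratos (2020) limit sample-based lower bounds on mutual information. Our barrier concerns the population loss, and by Theorem 3.4 it is not information-theoretic.

**Limits of convex surrogates.** Ramaswamy and Agarwal (2016) bound the dimension of calibrated convex losses. Osokin et al. (2017) normalize calibration constants by the cost of stochastic optimization, and our budget follows this viewpoint. Feldman et al. (2018) derive limits on convex programs for planted problems from statistical query bounds. Our model allows unlimited dimension and restricts the number of values read by one term of the loss.

## 5. Discussion

**Potential impact.** Theorem 3.1 narrows the search for scalable EOT solvers. A solver with polynomial constants for all distributions must leave the framework of §2.2. It could sample from its own model, train a sequence of models (Shi et al., 2023), restrict the function class, use a nonconvex loss, or compute the transport adaptively at inference time.

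**Limitations.** First, readouts choose their addresses non-adaptively. Parts (b) and (c) cover the exact Gibbs plan and the path law, but we do not exclude every adaptive inference procedure. Second, the result is worst-case, and the case of a Gaussian source remains open. Third, we did not optimize the constants. The proof gives $c$ of order $10^{-5}$, so it makes no numerical prediction at currently used dimensions.

## References

- Andoni, A., Laarhoven, T., Razenshteyn, I., Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
- Babai, L., Fortnow, L., Levin, L., Szegedy, M. Checking computations in polylogarithmic time. *STOC*, 1991.
- Balakrishnan, S. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.
- Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
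- Boïté, S., Delon, J., Nadjahi, K. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- Breiman, L. Bagging predictors. *Machine Learning*, 1996.
- Chatterjee, S., Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.
- Dyachenko, R., Gushchin, N., Sokolov, K., Mokrov, P., Burnaev, E., Korotin, A. Variational entropic optimal transport. arXiv:2602.02241, 2026.
- Feldman, V., Perkins, W., Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 2018.
- Genevay, A., Cuturi, M., Peyré, G., Bach, F. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.
- Hardt, M., Recht, B., Singer, Y. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
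- Korotin, A., Gushchin, N., Burnaev, E. Light Schrödinger bridge. *ICLR*, 2024.
- Léonard, C. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- McAllester, D., Stratos, K. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- Mokrov, P., Korotin, A., Kolesov, A., Gushchin, N., Burnaev, E. Energy-guided entropic neural optimal transport. *ICLR*, 2024.
- Nutz, M. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Osokin, A., Bach, F., Lacoste-Julien, S. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
- Panigrahy, R., Talwar, K., Wieder, U. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- Ramaswamy, H., Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
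- Rigollet, P., Stromme, A. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.
- Seguy, V., et al. Large-scale optimal transport and mapping estimation. *ICLR*, 2018.
- Shi, Y., De Bortoli, V., Campbell, A., Doucet, A. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.
- Soloff, J., Barber, R. F., Willett, R. Bagging provides assumption-free stability. arXiv:2301.12600, 2023.
- Tong, A., et al. Simulation-free Schrödinger bridges via score and flow matching. *AISTATS*, 2024.
- Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
- Yekhanin, S. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.

## Appendix A. Proofs

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The first lemma is the two-function hypercontractivity theorem at correlation $1/3$ (O'Donnell, 2014, Chapters 9–10).

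**Lemma A.1.** *For a correlated pair $(x,y)$ and $F,F':\mathcal Z\to[0,\infty)$,*

$$\mathbb E\,F(x)F'(y)\le\|F\|_{L^{4/3}(\mu)}\|F'\|_{L^{4/3}(\mu)}.$$

*If $F,F'\le1$, the right side is at most $(\mathbb E_\mu F\cdot\mathbb E_\mu F')^{3/4}$.*

For an $L$-Lipschitz convex–concave function $\ell$ on $[-1,1]^q$, put

$$\Lambda(z,z')=\ell(z_-,z'_+)-\ell(z'_-,z_+).$$

This function is antisymmetric and bounded by $2L\sqrt q$ in absolute value. It is convex and $2L$-Lipschitz in $z$.

**Lemma A.2 (Smoothed proximal map).** *For $\gamma,\sigma>0$ there is a $1$-Lipschitz map $\Phi:\mathbb R^q\to[-1,1]^q$ such that:*

*(i) $|\Phi(z+u+u')-\Phi(z+u)-\Phi(z+u')+\Phi(z)|\le|u||u'|/\sigma$ for all $z,u,u'$;*

*(ii) $|\Phi(z)-z'|^2\le|z-z'|^2-2\gamma\Lambda(z,z')+4\gamma^2L^2+4q\sigma$ for $z,z'\in[-1,1]^q$.*

*Proof.* Let $p=p(z)$ be the unique saddle point on the box of

$$\gamma\ell(p)+\tfrac12|p_--z_-|^2-\tfrac12|p_+-z_+|^2.$$

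Adding its two optimality conditions gives $\gamma\Lambda(p,z')\le\langle z-p,p-z'\rangle$ for all $z'$ in the box. Apply this to two inputs, each with the other's output as $z'$, and add. Antisymmetry shows that $p(\cdot)$ is $1$-Lipschitz. For $z$ in the box we also get

$$
2\gamma\Lambda(z,z')\le|z-z'|^2-|p-z'|^2-|z-p|^2+4\gamma L|z-p|\le|z-z'|^2-|p-z'|^2+4\gamma^2L^2.
$$

Set $\Phi(z)=\mathbb E\,p(z+\sigma G)$ with $G$ standard Gaussian. Then $|\Phi(z)-p(z)|\le\sigma\sqrt q$, which gives (ii). For (i), the function $p(\cdot+u)-p(\cdot)$ has norm at most $|u|$. By Pinsker's inequality, shifting $\sigma G$ by $u'$ changes its density by at most $|u'|/\sigma$ in $L^1$. ∎

### A.1. Proof of Theorem 3.2

**Step 1: the iteration.** A batch from (4) is determined by its centers and its noises. We absorb these noises and the probe seed into $\omega$. We append the probe's addresses, computed from the first source center of the batch, to the queries of the loss, which ignores them. From now on $q\le2Q$. Set

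$$
\gamma=Q^{-2},\quad K=Q^5,\quad\sigma=Q^{-5},\quad\eta=Q^{-11},\quad s=\frac mN,\quad\tau=\frac{8q}{\eta N}.
$$

Then $qs\le\tau\le1$.

A *configuration* $P$ has $N$ source entries and $N$ target entries in $\mathcal Z\cup\{\perp\}$, where $\perp$ marks a missing center. A *term* is $e=(I,J,\omega)$, where $I,J$ are independent uniform index lists in $[N]^m$. It is *active* in $P$ if none of its source entries, indexed by $I$, or target entries, indexed by $J$, is $\perp$.

An active term has addresses $U^P(e)\in\mathcal U^q$ and a loss, with associated $\Lambda_e^P$ and Lipschitz constant $L_e^P$. For inactive terms set $\Lambda_e^P=0$ and $L_e^P=0$. Conditional on being active, a batch is i.i.d. from admissible marginals. Hence $\mathbb E_e(L_e^P)^2\le1$ for every $P$.

A *slot* is a pair $(e,j)$ with $j\le q$. Let $\mathcal H$ be the space of $\mathbb R^q$-valued functions of $e$, with $\|v\|^2=\mathbb E_e|v_e|^2$. This is $L^2$ of a measure on slots with total mass $q$, and it does not depend on $P$. We use four operations.

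- The *lift* $\iota_P\theta\in\mathcal H$ equals $\theta(U^P(e))$ on active terms and $0$ on the others.
- The *projection* $\Pi_P$ replaces each active slot by the conditional mean over active slots with the same address, and sets inactive slots to $0$. It is an orthogonal projection that fixes all lifts.
- The *proximal step* $\Phi_P$ applies the map of Lemma A.2 to each active term and sets the others to $0$. It is measurable in $e$, since the saddle point is unique.
- The *bagging operator* is $(BF)(P)=\mathbb EF(P')$. To obtain $P'$, replace each entry of $P$, independently with probability $\eta$, by a draw from $\nu=\frac12\delta_\perp+\frac12\mu$.

Starting from $v_0=0$, define for all configurations simultaneously

$$
g_k=Bv_k,\qquad h_k(P)=\Phi_P\,g_k(P),\qquad v_{k+1}(P)=\Pi_P\,h_k(P).
$$

All coordinates stay in $[-1,1]$, and $v_k(P)=\iota_P\theta_k(P)$ for some $\theta_k(P):\mathcal U\to[-1,1]$. Put

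$$
\bar\theta=\frac1K\sum_{k<K}B^{K-k}\theta_k,\qquad\bar v=\frac1K\sum_{k<K}B^{K-k}v_k.
$$

There are finitely many configurations, so we may ignore null sets of seeds and addresses.

In $j$ rounds of bagging, an entry of a given term is replaced with probability at most $2mj\eta$. Therefore, for any family $\theta(P)$ bounded by $1$,

$$
\big|B^j(\iota\theta)(P)-\iota_P\big(B^j\theta(P)\big)\big|\le4mj\eta\quad\text{in every slot.}\tag{6}
$$

**Step 2: the gap is small.** Fix a comparator $\theta'$. Write

$$\Gamma_P(\theta)=\mathbb E_e\Lambda^P_e\big((\iota_P\theta)_e,(\iota_P\theta')_e\big),\qquad D_k(P)=\|v_k(P)-\iota_P\theta'\|^2.$$

Jensen's inequality and (6) give $\|g_k(P)-\iota_P\theta'\|^2\le BD_k(P)+O(qm\eta)$. Now apply Lemma A.2(ii), use (6) to replace $g_k$ by the lift of $B\theta_k$ inside $\Lambda$, and project. With $F_k(P)=\Gamma_P(B\theta_k(P))$, this yields

$$
D_{k+1}\le BD_k-2\gamma F_k+O(\gamma^2+q\sigma+qm\eta).
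$$

Since $D_0\le q$ and $D_K\ge0$, iteration gives

$$
\frac1K\sum_{k<K}B^{K-1-k}F_k\lesssim\frac q{\gamma K}+\gamma+\frac{q\sigma+qm\eta}\gamma.
$$

By Cauchy–Schwarz,

$$\sup_\theta|\Gamma_{P'}(\theta)-\Gamma_P(\theta)|\le4\sqrt q\,\Pr\nolimits_e\{e\text{ reads an entry where }P,P'\text{ differ}\}^{1/2}.$$

If $P'$ results from at most $K$ rounds of bagging, the mean of the right side is $O(\sqrt{qmK\eta})$. Convexity of $\Gamma_P$ now gives

$$
\Gamma_P(\bar\theta(P))\lesssim\frac q{\gamma K}+\gamma+\frac{q\sigma+qm\eta}\gamma+\sqrt{qmK\eta}\lesssim Q^{-2}.\tag{7}
$$

This holds for every $\theta'$. Thus $\mathrm{gap}(\bar\theta(P))\lesssim Q^{-2}$ for every $P$ without missing entries.

**Step 3: one entry has little influence.** It suffices to treat the index $i=1$. A *context* specifies all entries except the first source entry and the first target entry. Superscripts denote these two entries, as in $g^{xy}$ or $g^{x\perp}$. We claim that for every $k$, every context and every term with $1\notin I$,

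$$
\mathbb E_{x\sim\mu}\big|g_{k,e}^{x\perp}-g_{k,e}^{\perp\perp}\big|^2\le\tau.\tag{8}
$$

The analogous bound holds for the target entry when $1\notin J$.

All operations commute with simultaneous relabeling of the source entries and of $I$. Hence $v_k(P)_e$ is a symmetric function of the source entries outside $I$.

Use the same bagging randomness in the two configurations in (8). If the first source entry is replaced, the outcomes coincide. Otherwise, let $S$ be the set of replaced source positions outside $I\cup\{1\}$. Its size is binomial, so

$$
\mathbb E\frac1{1+|S|}\le\frac1{\eta(N-m)}\le\frac2{\eta N}.\tag{9}
$$

Condition on all bagging randomness except the new values in $S$. A coordinate of $v_{k,e}$ is then a symmetric function $F$ of the entries in $\{1\}\cup S$, with $|F|\le1$. Let $\phi(z)$ be its mean when the first of these entries is $z$.

Under the product law $\nu^{\otimes(1+|S|)}$, the centered copies of $\phi$, one for each entry, are the projections of $F$ onto mutually orthogonal subspaces. Thus $(1+|S|)\operatorname{Var}_\nu\phi\le1$. Also $\operatorname{Var}_\nu\phi\ge\frac14\mathbb E_\mu(\phi(x)-\phi(\perp))^2$. Jensen's inequality, (9) and summation over the $q$ coordinates prove (8).

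**Step 4: interaction created by the proximal step.** Define

$$
\square v=v^{xy}-v^{x\perp}-v^{\perp y}+v^{\perp\perp},\qquad\mathcal I(v)=\max_{\text{contexts}}\big(\mathbb E_{x,y}\|\square v\|^2\big)^{1/2},
$$

where $(x,y)$ is a correlated pair. Split the terms into classes $E_0,E_x,E_y,E_{xy}$, according to whether the index $1$ occurs in neither list, only in $I$, only in $J$, or in both. The last three classes have probabilities at most $s$, $s$ and $s^2$.

Drop the index $k$, and put $\Delta_x=g^{x\perp}-g^{\perp\perp}$ and $\Delta_y=g^{\perp y}-g^{\perp\perp}$.

- On $E_0$ the same proximal map acts in all four configurations. Lemma A.2 gives $|\square h_e|\le|\square g_e|+|\Delta_{x,e}||\Delta_{y,e}|/\sigma$. Both squared differences are at most $4q$, so Lemma A.1 and (8) give $\mathbb E|\Delta_{x,e}|^2|\Delta_{y,e}|^2\le2\sqrt q\,\tau^{3/2}$.
- On $E_x$ we have $h^{\perp y}=h^{\perp\perp}=0$. Hence $|\square h_e|\le|g_e^{xy}-g_e^{x\perp}|\le|\square g_e|+|\Delta_{y,e}|$. The class $E_y$ is symmetric.
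- On $E_{xy}$ we have $|\square h_e|\le\sqrt q$.

The additional terms have total mean square at most $2\sqrt q\,\sigma^{-2}\tau^{3/2}+2s\tau+qs^2$. Minkowski's inequality gives

$$
\mathcal I(h_k)\le\mathcal I(g_k)+O(Q^{11/2}\tau^{3/4}).\tag{10}
$$

**Step 5: interaction created by the projection.** We show that

$$
\mathcal I(g_{k+1})\le\mathcal I(h_k)+O(Q^{1/2}\tau^{3/4}).\tag{11}
$$

Write $h=h_k$, $v=v_{k+1}$ and $\hat h=h^{x\perp}+h^{\perp y}-h^{\perp\perp}$. In any context,

$$
\square v=\Pi^{xy}\square h+R,\qquad R=\Pi^{xy}\hat h-v^{x\perp}-v^{\perp y}+v^{\perp\perp}.
$$

The mixed difference vanishes when either distinguished entry is replaced. Hence $\square Bv$ equals $(1-\eta)^2$ times the mean of $\square v$ over the bagged context. Since $\Pi^{xy}$ is a contraction, (11) will follow from

$$
\mathbb E\|R\|^2\lesssim Q\tau^{3/2},\tag{12}
$$

where the expectation is over $(x,y)$ and one round of bagging of an arbitrary context.

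*A formula for the remainder.* Choose a finite measure on $\mathcal U$ that dominates the address laws of all configurations. The integrals below are with respect to it, and $0/0=0$.

In the configuration $xy$, let $w,a,b,\chi$ be the densities of the addresses of active slots in $E_0,E_x,E_y,E_{xy}$, respectively. Given the context, $w$ is fixed, $a$ depends only on $x$, and $b$ depends only on $y$. Their integrals satisfy $\int w\le q$, $\int a\le qs$, $\int b\le qs$ and $\int\chi\le qs^2$.

Let $\theta^0$, $\theta^0+\alpha$ and $\theta^0+\beta$ be the functions $\theta_{k+1}$ in the configurations $\perp\perp$, $x\perp$ and $\perp y$. With $W=w+a+b$, the vector $\Pi^{xy}\hat h$ is the lift of

$$
\frac{(w+a)(\theta^0+\alpha)+(w+b)(\theta^0+\beta)-w\theta^0}{W+\chi}.
$$

The numerator is at most $3W$ in absolute value. Dropping $\chi$ from the denominator and discarding the slots in $E_{xy}$ therefore changes $R$ by a vector of squared norm $O(\int\chi)$. After this change, the values of $R$ on active slots in $E_0,E_x,E_y$ are, respectively,

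$$
-\frac{b\alpha+a\beta}W,\qquad\frac{-b\alpha+(w+b)\beta}W,\qquad\frac{(w+a)\alpha-a\beta}W.
$$

The sum of their squares, weighted by $w,a,b$, is at most

$$\frac2W\big[b(w+a)\alpha^2+a(w+b)\beta^2\big].$$

Let $\delta_x(u)$ be the conditional mean of $h^{x\perp}-h^{\perp\perp}$ over active slots in $E_0$ with address $u$. Define $\delta_y$ in the same way. Then $|\delta_x|\le2$. Moreover $\mathbb E_x\delta_x(u)^2\le\tau$, by (8), the Lipschitz property of $\Phi$, and the fact that the conditioning does not involve $x$.

By the definition of the projection, $(w+a)\alpha=w\delta_x+at$ for some $|t|\le2$. Jensen's inequality gives $(w+a)\alpha^2\le w\delta_x^2+4a$. The same argument applies to $\beta$. Consequently,

$$
\|R\|^2\lesssim qs^2+\int\frac{wb\,\delta_x^2+wa\,\delta_y^2+ab}W.\tag{13}
$$

*The first two integrals.* Put $\rho_a=a/(w+a)$ and $\rho_b=b/(w+b)$. A bar on $a,b,\rho_a,\rho_b$ denotes the mean over $x\sim\mu$ or $y\sim\mu$. Lemma A.1, Hölder's inequality and $w\rho_b\le b$ give

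$$
\mathbb E_{x,y}\int\frac{wb\,\delta_x^2}W\le\int w\,\mathbb E[\delta_x^2\rho_b]\lesssim\tau^{3/4}\int w\,\bar\rho_b^{\,3/4}\le\tau^{3/4}q^{1/4}(qs)^{3/4}\le q^{1/4}\tau^{3/2}.
$$

The second integral is symmetric.

*The third integral.* We have $ab/W\le\sqrt{a\rho_a}\sqrt{b\rho_b}$. Hölder's inequality gives $\|\sqrt{a\rho_a}\|_{L^{4/3}(\mu)}\le\bar a^{1/2}\bar\rho_a^{\,1/4}$. By Lemma A.1,

$$
\mathbb E_{x,y}\frac{ab}W\le\tfrac12\big(\bar a\sqrt{\bar\rho_a}+\bar b\sqrt{\bar\rho_b}\big).\tag{14}
$$

We claim that, on average over the bagged context,

$$
\mathbb E\int\bar a\,\bar\rho_a\le qs\cdot m\tau.\tag{15}
$$

The integral is that of $\bar\rho_a(u)$ over active slots in $E_x$, where the address $u$ is computed with an independent center $x'\sim\mu$ in the first source position. Fix a slot of $E_x$ and $x'$. Let $S$ be as in Step 3, and condition on all bagging randomness except the new values in $S$. This fixes $u$ and determines whether the slot is active.

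Now set the first target entry to $\perp$ and draw the first source entry afresh from $\nu$. Let $\kappa_i$ be the fraction of the density of active slots at $u$ that comes from terms whose source list contains $i$. Each term lists at most $m$ source indices, so $\sum_i\kappa_i\le m$.

The entries in $\{1\}\cup S$ are i.i.d., so the corresponding $\kappa_i$ have equal means. Thus $\mathbb E\kappa_1\le m/(1+|S|)$. If the first entry is $x\in\mathcal Z$, then $\kappa_1=\rho_a(u)$, and if it is $\perp$, then $\kappa_1=0$. Hence the conditional mean of $\bar\rho_a(u)$ is at most $2m/(1+|S|)$. Together with (9), this proves (15).

By Cauchy–Schwarz and (15), $\mathbb E\int\bar a\sqrt{\bar\rho_a}\le qs\sqrt{m\tau}\le\sqrt m\,\tau^{3/2}$. The same holds for $b$. Substituting into (14) and (13) proves (12), and hence (11).

**Step 6: conclusion.** We have $\mathcal I(g_0)=0$, and bagging does not increase $\mathcal I$. By (10) and (11),

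$$
\mathcal I(\bar v)^2\lesssim K^2Q^{11}\tau^{3/2}\lesssim Q^{39}N^{-3/2}.
$$

Let $P$ be the planted instance, with $(x,y)=(x_1,y_1)$. Its context is independent of this pair. Draw a term $e$ conditional on $I_1=1$, an event of probability $1/N$. Then $\mathbb E|\square\bar v_e|^2\lesssim Q^{39}N^{-1/2}$.

This term is inactive in the configurations $\perp y$ and $\perp\perp$. Three applications of (6) therefore give, in each coordinate,

$$
\big|\bar\theta(P)(U^P(e))-\bar v_e^{x\perp}\big|\le|\square\bar v_e|+12mK\eta.
$$

Let $\upsilon$ be independent and uniform on $[0,1)$, and put $\mathrm{rd}(t)=Q^{-2}\lfloor Q^2t+\upsilon\rfloor$. This map preserves $[-1,1]$, and $\Pr\{\mathrm{rd}(t)\ne\mathrm{rd}(t')\}\le Q^2|t-t'|$. Set $\theta=\mathrm{rd}\circ\bar\theta(P)$. By (7), $\mathrm{gap}(\theta)\lesssim\sqrt q\,Q^{-2}$.

Let $A_1$ consist of the rounded probe coordinates of $\bar v_e^{x\perp}$. It is a function of $x_1$, the context, $e$ and $\upsilon$. So $(A_1,\omega')$ is conditionally independent of $y_1$ given $x_1$. Finally,

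$$
\Pr\{\theta(U'(x_1,\omega'))\ne A_1\}\le Q^2\big(\sqrt q\,\mathbb E|\square\bar v_e|+12qmK\eta\big)\lesssim Q^{22}N^{-1/4}+Q^{-2}.
$$

For $Q\ge Q_0$, both this probability and the gap are below $1/Q$. The construction of $\theta$ does not depend on the distinguished index, and the argument is symmetric in source and target. ∎

### A.2. Proof of Theorem 3.1

**The instance.** Take $N=Q^{100}$, $d=\lceil1000\log N\rceil$ and $r_0=10^{-4}$. For suitable $c$ and $Q_0$, we have $10^4\le d\le\min\{D,1/\varepsilon,Q\}$. Below, $o(1)$ refers to $Q\to\infty$, uniformly in all other parameters.

In (4), let $\zeta^0$ be uniform on the ball of radius $1/d$. Let $\zeta^1$ be uniform on the centered box with half-widths $r_0/\sqrt{2d}$ in the first $d$ coordinates and $r_0/\sqrt{2D}$ in the others. Both noises have norm at most $r_0$.

Call the instance *good* if $\langle x_i,y_i\rangle\ge1/4$ for all $i$, and all inner products between centers with different indices are at most $1/12$. By Hoeffding's inequality this fails with probability at most $3N^2e^{-d/288}=o(1)$. In a good instance, the components of each marginal are disjoint.

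Fix a good instance. Let $i,j$ be the component labels of $(X,Y)\sim\pi^*$, and put $\lambda=\Pr\{i\ne j\}$ and $V=N^{-1}\sum_k\langle x_k,y_k\rangle$. Then

$$\mathbb E_{\pi^*}\langle X,Y\rangle\le V-\lambda/6+3r_0.$$

The plan that matches equal labels, with independent noises, has mean inner product $V$ and relative entropy $\log N$. Optimality in (1) gives $\lambda\le18r_0+6\varepsilon\log N\le0.0078$. Hence

$$
\mathbb E_{\pi^*}|Y-y_i|\le2\lambda+r_0\le0.016.\tag{16}
$$

**(a)** A readout applied to $X=x_i+\zeta^0$ defines a probe, with $\zeta^0$ included in its seed. Take $\theta$ from Theorem 3.2. Except with probability $1/Q$, the output $\widehat T_\theta(X)$ equals a vector $t$ that is conditionally independent of $y_i$ given $x_i$.

If $|t|>2$, then $|t-y_i|>1$. If $|t|\le2$, then $|t-y_i|^2=|t|^2+1-2\langle t,y_i\rangle$ has conditional mean at least $8/9$. Hoeffding's inequality gives $\Pr\{|t-y_i|\le0.9\}=o(1)$. Averaging over $i$, we find a good instance and a realization of $\theta$ for which

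$$
\Pr\{|\widehat T_\theta(X)-y_i|\le0.9\}\le0.01,\tag{17}
$$

where $i$ is the label of $X\sim p_0$.

By (16), Jensen's inequality and Markov's inequality, $|T^*(X)-y_i|\le0.4$ with probability at least $0.96$. This proves the first claim. The event $\{|Y-y_i|\le0.9\}$ has $\pi^*$-probability at least $0.99$, which proves the second.

**(b)** Apply Theorem 3.2 on the target side, with the probe that evaluates $f$ at $y_i\pm\zeta$, where $\zeta$ is a copy of $\zeta^1$. Define the odd function

$$
H_i(\zeta)=f(y_i+\zeta)-f(y_i-\zeta)+2\langle\zeta,x_i-y_i\rangle.
$$

Given $(y_i,\zeta,A_i)$, the variable $\langle\zeta,x_i\rangle$ is a sum of independent terms bounded by $r_0/d$. With probability $1-o(1)$ over $\zeta$, its variance is at least $r_0^2/(10d)$. By the Berry–Esseen theorem, it then lies in any given interval of length $d^{-2/3}$ with probability $O(d^{-1/6})$.

Thus there are a good instance and a realization of $\theta$ for which $|H_i(\zeta)|\ge d^{-2/3}$ with probability at least $0.98$ over $\zeta$ and a uniform $i$.

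Let $\mathcal A$ be the set of pairs $(x,y_i+\zeta)$ such that $x$ lies in the $i$-th source component, $\zeta$ lies in the box, and $H_i(\zeta)\le-d^{-2/3}$. Since $H_i$ is odd and $\pi^*$ has second marginal $p_1$,

$$\pi^*(\mathcal A)\ge0.49-\lambda\ge0.48.$$

For a pair in $\mathcal A$, the conditional density (2) at $y_i+\zeta$, divided by that at $y_i-\zeta$, is at most

$$\exp\big((H_i(\zeta)+2r_0/d)/\varepsilon\big)\le\exp(-d^{1/3}/2).$$

This also holds with reference measure $p_1$, which is uniform on each component. Hence $\pi^f(\mathcal A)\le\exp(-d^{1/3}/2)$, and the total variation bound follows. Data processing gives $\mathrm{KL}(\pi^*\|\pi^f)\ge0.24\,d^{1/3}-\log2\ge1$.

**(c)** Consider the following readout, with $r=d$. Draw $t$ uniformly from $[0,\varepsilon/100]$ and put $\tilde Z=X+\sqrt{\varepsilon t(1-t)}\,G$. Return the projection of $\tilde Z+(1-t)v(t,\tilde Z)$ onto the first $d$ coordinates. Choose the instance and $\theta$ so that (17) holds for this readout.

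Given $X,Y,t$, the variables $Z_t$ and $\tilde Z$ are Gaussian with the same covariance. Their KL divergence is $t|Y-X|^2/(2\varepsilon(1-t))\le0.081$. Replacing $\tilde Z$ by $Z_t$ therefore changes the probability in (17) by at most $0.21$.

On the other hand, $Z_t+(1-t)v^*(t,Z_t)$ is the conditional mean of $Y$ given the path up to time $t$. By (16), it lies within $0.4$ of $y_i$ with probability at least $0.96$. So $|v-v^*|(t,Z_t)\ge1/2$ with probability at least $0.74$. The Girsanov error is at least $\frac1{200}\cdot\frac{0.74}4>\frac1{1200}$. ∎

### A.3. Proof of Proposition 3.3

The density of $\pi^*$ with respect to $p_0\otimes p_1$ has the form

$$\varrho^*(x,y)=\exp\big((\varphi(x)+\psi(y)+\langle x,y\rangle)/\varepsilon\big)$$

(Nutz, 2021). The marginal constraints express each potential as a log-integral of the other, which extends both to $\mathbb B$ and makes them $2$-Lipschitz. Normalizing $\psi(0)=0$ gives $|\psi|\le4$ and $|\varphi|\le8$. Thus $\varrho^*\in[1/A,A]$ with $A=e^{16/\varepsilon}$.

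Use networks $\varrho(x,y)\in[1/A,A]$ and $T(x)\in[-2,2]^D$, and let the readout be $T$. With $\varrho_{ij}=\varrho(X_i,Y_j)$, take the convex loss

$$
\begin{aligned}
\ell={}&-\langle X_1,Y_1\rangle\varrho_{11}+\varepsilon(\varrho_{11}\log\varrho_{11}-\varrho_{11})+\Big|T(X_1)-\frac1m\sum_j\varrho_{1j}Y_j\Big|\\
&+8\Big|\frac1m\sum_j\varrho_{1j}-1\Big|+8\Big|\frac1m\sum_i\varrho_{i1}-1\Big|.
\end{aligned}
$$

After rescaling the outputs to $[-1,1]$, its Lipschitz constant is $O(A)$.

Below, expectations are under $p_0\otimes p_1$. The first two terms of $\ell$ have mean

$$\varepsilon\,\mathbb E\big[\varrho\log(\varrho/\varrho^*)-\varrho+\varrho^*\big]-\varepsilon+\mathbb E[\varrho(\varphi+\psi)].$$

Put $\mathcal L_0=\mathbb E\varphi+\mathbb E\psi-\varepsilon$ and $H^2=\mathbb E(\sqrt\varrho-\sqrt{\varrho^*})^2$. By Jensen's inequality, the last two terms of $\ell$ have mean at least $|\mathbb E[(\varrho-1)(\varphi+\psi)]|$. Therefore

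$$
\mathcal L(\varrho,T)\ge\mathcal L_0+\varepsilon H^2+\mathbb E\big|T(X)-\mathbb E[\varrho Y\mid X]\big|.
$$

A variance bound gives $\mathcal L(\varrho^*,T^*)\le\mathcal L_0+18A/\sqrt m$. Let $\Delta$ be the unnormalized excess loss plus $18A/\sqrt m$. Since $\mathbb E|\varrho-\varrho^*|\le H(2+H)$,

$$
\mathbb E|T-T^*|\le\Delta+4\sqrt{\Delta/\varepsilon}+2\Delta/\varepsilon.
$$

This is at most $1/4$ when $\Delta\le\varepsilon/400$. After normalization, it suffices to take $m=O(A^2/\varepsilon^2)$ and $Q=O(D+A^2/\varepsilon^2)$. ∎

### A.4. Proof of Theorem 3.4

We use two known results.

**Locally decodable codes** (Babai et al., 1991; see Yekhanin, 2012). There is an absolute $\rho_0>0$ such that, for each $n$, there is an injective linear map $\mathrm{Enc}:\mathbb F_2^n\to\mathbb F_2^{\mathrm{poly}(n)}$ with the following property. Given any word within relative distance $\rho_0$ of $\mathrm{Enc}(w)$, a non-adaptive randomized decoder reads $\mathrm{polylog}(n)$ bits and returns any requested bit of $w$ with probability at least $2/3$. Reed–Muller codes concatenated with the Hadamard code have this property.

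**PCPs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). For every Boolean circuit there is a non-adaptive randomized verifier that reads $O(1)$ bits of an input and of a proof. The proof length is polynomial in the circuit size. Each satisfying input has a proof that is always accepted. An input at relative distance greater than $\rho_0$ from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof.

**Step 1: a finite weak dual.** Let $h$ be the reciprocal of an integer, with $h\asymp\varepsilon\delta$ and a sufficiently small implied constant. Let $\mathcal N\subset\mathbb B$ be an $h$-net with $|\mathcal N|\le(6/h)^D$, and let $[x]$ denote a nearest point of the net.

Put $M=\lceil8+\log(|\mathcal N|/h)\rceil$, and let $\mathcal F$ be the set of functions $\mathcal N\to[-M,0]\cap h\mathbb Z$. For $f\in\mathcal F$ and $x,y\in\mathcal N$, define

$$
g_f(x)=\varepsilon\log\sum_{y'\in\mathcal N}e^{(f(y')+\langle x,y'\rangle)/\varepsilon},\qquad\pi_f(y\mid x)=e^{(f(y)+\langle x,y\rangle-g_f(x))/\varepsilon}.
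$$

Let $T_f(x)$ be the mean of $\pi_f(\cdot\mid x)$, and put $S(f)=\mathbb E\,g_f([X])-\mathbb E f([Y])$. Note that $|g_f(x)-f(y)|\le3M$.

For $(X,Y)\sim\pi^*$, let

$$\kappa(f)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}([Y]\mid X)\,\big\|\,\pi_f(\cdot\mid[X])\big).$$

Expanding the logarithm shows that $\varepsilon\kappa(f)-S(f)$ does not depend on $f$.

Next we bound $\min_{\mathcal F}\kappa$. With $\psi$ from §A.3, put $f^\circ(y)=\varepsilon\log\int_{[y']=y}e^{\psi(y')/\varepsilon}p_1(dy')$, shifted to have maximum $0$. Passing to the net changes inner products by at most $4h$. Hence

$$\Pr\{[Y]=y\mid X\}\le e^{8h/\varepsilon}\pi_{f^\circ}(y\mid[X]).$$

Replace $f^\circ$ by $\max\{f^\circ,-M\}$ and round up to $h\mathbb Z$. No unnormalized weight decreases. The normalizer grows by a factor of at most $e^{h/\varepsilon}(1+|\mathcal N|e^{(8-M)/\varepsilon})\le e^{2h/\varepsilon}$. So $\min_{\mathcal F}\kappa\le10h/\varepsilon$, and Pinsker's inequality gives

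$$
\mathbb E|T_f([X])-T^*(X)|^2\le2h^2+16\kappa(f)\le\frac{16}\varepsilon\big(S(f)-\min_{\mathcal F}S\big)+O(h/\varepsilon).\tag{18}
$$

**Step 2: the loss on binary functions.** Let $w_f\in\mathbb F_2^n$ list $f(x)$, $g_f(x)$ and $T_f(x)$ for all $x\in\mathcal N$, computed to accuracy $h$ by a fixed finite-precision routine. Each entry has $\mathrm{poly}(D,\log(1/h))$ bits, and $\log n$ obeys the same bound.

The set $\{\mathrm{Enc}(w_f):f\in\mathcal F\}$ does not depend on $p_0,p_1$. It is recognized by a circuit of size $\mathrm{poly}(n)$, which recovers $f$ and recomputes the word.

Let $\mathcal U$ index the positions of a word and of a proof for this circuit, and identify bits with signs. For binary $\theta$, the loss runs the verifier and decodes estimates $\hat g,\hat f$ of $g_f([X]),f([Y])$. It returns

$$
\ell=\mathrm{clip}_{[-4M,4M]}(\hat g-\hat f)+16M\cdot\mathbf 1\{\text{the verifier rejects}\}.
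$$

The readout decodes $T_f([X])$ and projects it onto $\mathbb B$. By majority votes, we make the total decoding failure probability at most $h/M$ on words within distance $\rho_0$ of a codeword. All queries are non-adaptive, and their number is $\mathrm{poly}(D,\log(1/h))$.

A correct word with a correct proof shows that $\inf\mathcal L\le\min S+10h$. For an arbitrary binary $\theta$ there are two cases.

- The word is within distance $\rho_0$ of some $\mathrm{Enc}(w_f)$. Then $\mathcal L(\theta)\ge S(f)-10h$, and the mean squared readout error is at most twice the left side of (18), plus $O(h)$.
- The word is farther from all of them. Then $\mathcal L(\theta)\ge4M\ge\min S+M$, while the squared readout error is at most $16$.

In both cases,

$$
\mathbb E|\widehat T_\theta(X)-T^*(X)|^2\le\frac{32}\varepsilon\big(\mathcal L(\theta)-\min S\big)+O(h/\varepsilon).\tag{19}
$$

**Step 3: real-valued functions.** For general $\theta$, replace the values at distinct queried addresses by independent signs with those means. Define the loss as the expectation over these signs, and let the readout sample them from its seed.

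The loss is then multilinear and bounded by $20M$, so it is $20M\sqrt q$-Lipschitz. Both sides of (19) are averages over a random binary function, so (19) continues to hold. Since $\min S\ge\inf\mathcal L-10h$, this proves (5). ∎

### A.5. Proof of Corollary 3.5

Certifying with a given budget implies certifying with every larger budget. Theorem 3.1(a) gives a mean error of at least $0.45$ at budget $\lfloor\exp(c\min\{D,1/\varepsilon\})\rfloor$, which proves the lower bound.

The convex upper bound is Proposition 3.3. For the last bound, take $\delta=1/32$ in Theorem 3.4 and divide the loss by its Lipschitz constant $L$. A normalized gap of at most $\varepsilon/(32CL)$ then gives a mean squared error of at most $1/16$. ∎
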